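# Learning Worker Quality through Privacy Noise in Mobile Crowdsensing: Exact Error and Regret Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the mobile crowdsensing (MCS) ecosystem of Liu *et al.*, a worker's error level is redrawn for every task, its reports carry Gaussian privacy noise, and the platform recruits by mean error level. We ask how fast this mean can be learned. Suppose that the error level has an arbitrary law on a known interval $[a,b]$, that the noise level is known and positive, and that each task yields a fixed number $D\ge2$ of reports. For $a=0$, the minimax error after $n$ tasks is $(C+o(1))/\ln n$, where $C$ is given explicitly by Bernstein's constant and an elliptic integral. For $a>0$, it is of order $n^{-\alpha}$ times a power of $\ln n$, where $\alpha<1/2$, and we determine both exponents. For equally priced workers with sufficiently close privacy levels, we then study regret in the platform's quality score. When $a=0$, the minimax regret over $T$ rounds is an explicit constant times $(1+o(1))T/\ln T$, and the worst-case cost of resolving a quality gap $\Delta$ is exponential in $1/\Delta$. Finally, a two-number report restores the usual learning rates without weakening differential privacy or changing the law of the input to truth discovery.**

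***Index Terms*—Mobile crowdsensing, privacy noise, Gaussian scale mixture, combinatorial multi-armed bandit, minimax regret.**

## I. Introduction

An MCS platform has to find accurate workers, while the workers want to keep their readings private. Liu *et al.* [1] address both needs in one ecosystem. For each task, a worker's sensor has an error level $\xi$ drawn from an unknown law. The worker takes $D$ readings and adds noise of a declared level $\sigma$ to each. A combinatorial multi-armed bandit (CMAB) policy then recruits workers by a score that contains $\mathbb E\xi$.

The platform never observes $\xi$. In [1, Eq. (24)], it subtracts $\sigma^2$ from the sample variance and takes a square root, and the regret analysis treats the result as an unbiased observation of $\xi$. This gives $O(\Delta^{-2}\ln T)$ wrong selections at gap $\Delta$. However, the radicand can be negative, and the square root has a bias that averaging does not remove.

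One might expect a better estimator to repair this step. We therefore ask: *how well can any method learn a worker's mean error level through its privacy noise, and what does this cost in recruitment?*

### A. Contributions

The results concern arbitrary error-level laws on a known interval $[a,b]$ and known noise levels $\sigma>0$.

- *Exact Accuracy:* For fixed $D$, we find the minimax error with its leading constant when $a=0$, and up to a constant factor when $a>0$ (Theorem 1). It is never of order $n^{-1/2}$.
- *Value of Repeated Reports:* For $a=0$, the error is of order $(\ln n)^{-3/4}(D+\ln n)^{-1/4}+n^{-1/2}$, uniformly in $D$ (Theorem 2).
- *Exact Recruitment Cost:* For equal prices and sufficiently close privacy levels, we determine the minimax score regret, with its constant when $a=0$ and its exponent when $a>0$ (Theorem 3). The factor $\Delta^{-2}$ must be replaced by $e^{(c+o(1))/\Delta}$ or $\Delta^{-1/\alpha+o(1)}$, respectively, with explicit $c$ and $\alpha$ (Theorem 4).
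- *A Remedy:* These barriers disappear if workers summarize their readings before adding noise (Theorem 5).

### B. Paper Organization

Section II reviews earlier work, and Section III describes the system. Section IV solves the estimation problem and formulates recruitment. Section V gives the policies, which Section VI analyzes. Section VII evaluates the formulas, and Section VIII concludes.

## II. Related Work

CMAB recruitment was developed by Gao *et al.* [2] and Xiao *et al.* [3] for qualities that are observed after each task. Tran-Thanh and Yu [4] studied bandits that rank arms by a functional of the reward law. Here the functional belongs to a latent law, and the difficulty lies in estimating it.

The closest statistical result is due to Cai and Low [5], who built on Lepski *et al.* [6]. They estimate the average absolute value of $n$ normal means. The optimal error is asymptotic to $\beta_*M\ln\ln n/\ln n$ for means bounded by $M$, where $\beta_*$ is Bernstein's constant, and is of order $(\ln n)^{-1/2}$ for unbounded means. Our target is proportional to the mean absolute value of an unbounded sensor error, but its scale-mixture structure leads to different rates. We borrow their pairing of polynomial approximation with moment matching and, in Theorem 2, their use of a preliminary test.

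Donoho and Liu [7] and Polyanskiy and Wu [8] characterize the risk for linear functionals, up to constant factors, by a modulus of continuity. This modulus must still be evaluated in each model, and [8] does so in several by complex analysis. Rebafka and Roueff [9] obtain logarithmic rates for mixing densities in scale mixtures. These works do not give the constant or the exponents found here.

To make our upper and lower bounds meet, we approximate and match moments in a conformally transformed variance. The map is Schwarz's map between a disk and an ellipse [10], and transplanting polynomials in this way is familiar in numerical analysis [11]. Our policies use median-of-means confidence bounds [12] and randomization between partially identified options [13]. The gap lower bound follows the method of Lai and Robbins [14].

## III. System Overview

There are $I$ workers and $N$ tasks per round. Worker $i$ has an unknown law $P_i$ on a known interval $[a,b]$, where $0\le a<b<\infty$. It uses one known privacy level $\sigma_i>0$ for all tasks.

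For each task it performs, the worker draws $\xi\sim P_i$. It takes $D\ge2$ raw readings, each equal to the ground truth plus $\mathbb N(0,\xi^2)$ noise, and adds $\mathbb N(0,\sigma_i^2)$ noise to each. We call the $D$ resulting reports a *batch*. In every round in which the worker is recruited, the platform also observes a completion time, drawn from an unknown law on $[0,\tau_{\max}]$ with mean $\tau_i$. All draws are independent.

Write $\theta(P)=\int\xi\,dP$. As in [1], the score of worker $i$ is

$$\mu_i=L\tau_i+\gamma\,\theta(P_i)+\sigma_i,\qquad \gamma=\sqrt{2/(\pi D)},\tag{1}$$

where $L>0$ is known. A smaller score is better.

Ground truths are arbitrary real numbers. Our policies never see them, while our regret lower bounds hold even if they are revealed. The regret results therefore also cover the slowly varying truths of [1].

## IV. Design Details and Problem Formulation

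We first consider one worker and drop the index $i$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on the fixed system parameters.

### A. Data Reduction

Put

$$V=b^2+\sigma^2,\qquad z=\frac{b^2-\xi^2}{V},\qquad r=\frac{b^2-a^2}{V},\qquad r'=\sqrt{1-r^2},$$

so that $0\le z\le r<1$. If the truth is hidden, let $S$ be the sum of squared deviations of a batch from its mean, and let $k=(D-1)/2$. If it is revealed, take deviations from the truth, and let $k=D/2$. Given $z$, the statistic $Y=S/(2V)$ has the gamma law $\mathsf P_z$ with shape $k$ and scale $1-z$.

For lower bounds it suffices to consider $Y$. With revealed truths, $Y$ is sufficient. With hidden truths, give them independent Gaussian priors whose variance tends to infinity. Given $\xi$, the batch mean is independent of the residuals, and the dependence of its law on $\xi$ vanishes uniformly in total variation. The direction of the residual vector is uniform and carries no information.

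Let $\mathcal L_j$ be the Laguerre polynomials with parameter $k-1$. They are orthogonal under $\mathsf P_0$, and

$$\frac{d\mathsf P_z}{d\mathsf P_0}(y)=\frac{e^{-yz/(1-z)}}{(1-z)^k}=\sum_{j\ge0}\mathcal L_j(y)z^j,\qquad h_j:=\mathbb E_0\mathcal L_j^2=\frac{\Gamma(j+k)}{j!\,\Gamma(k)}\asymp(j+1)^{k-1}.\tag{2}$$

For a real power series $G=\sum c_jz^j$, define $\|G\|^2=\sum c_j^2/h_j$.

**Lemma 1:**

(i) If $\|G\|<\infty$, then $g=\sum c_j\mathcal L_j/h_j$ satisfies $\mathbb E_zg=G(z)$ and $\mathbb E_zg^2\le(1-r)^{-k}\|G\|^2$ on $[0,r]$.

(ii) If two laws $Q,Q'$ of $z$ both put mass at least $\eta$ at $0$, the Kullback–Leibler (KL) divergence between the resulting laws of $Y$ is at most $\eta^{-1}\sum_jh_j\big(\int z^j\,d(Q-Q')\big)^2$.

*Proof:* The series in (2) converges in $L^2(\mathsf P_0)$, uniformly on $[0,r]$, and its sum is at most $(1-r)^{-k}$. Orthogonality gives (i). For (ii), bound the KL divergence by the $\chi^2$ divergence. The density in the denominator is at least $\eta$ relative to $\mathsf P_0$, and Parseval's identity evaluates the numerator. ■

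### B. Error Level Estimation

Let $F(\phi,r)=\int_0^\phi(1-r^2\sin^2t)^{-1/2}dt$, $\mathsf K=F(\pi/2,r)$ and $\mathsf K'=F(\pi/2,r')$. Our results are expressed through

$$C=\beta_*\,b\,r'\,\mathsf K',\qquad \alpha=\frac{F\big(\arcsin\frac{a}{br'},\,r'\big)}{\mathsf K'},\qquad \rho=\exp\frac{\pi\mathsf K'}{2\mathsf K},\tag{3}$$

where $\beta_*\approx0.28017$ is Bernstein's constant.

Let $J(w)=(w+w^{-1})/2$, and let $\mathcal E_s$ be the interior of the ellipse $J(\{|w|=s\})$. We use three classical facts about polynomials of degree at most $m$ on $[-1,1]$ [5], [15]:

- The best uniform error for $|\zeta|$ is $(\beta_*+o(1))/m$.
- The best uniform error for a $C^2$ function is $O(m^{-2})$.
- A polynomial bounded by $1$ on $[-1,1]$ is bounded by $s^m$ on $\mathcal E_s$.

Now consider the relations

$$z=r\,\mathrm{sn}^2(u,r),\qquad x=-\cos(\pi u/\mathsf K),\qquad|\mathrm{Im}\,u|<\mathsf K'.\tag{4}$$

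On this strip, each of the two functions takes equal values at $u$ and $u'$ exactly when $u'\equiv\pm u\pmod{2\mathsf K}$. Hence (4) defines a conformal bijection $x=\psi(z)$ from $\mathbb C\setminus[1/r,\infty)$ onto $\mathcal E_{\rho^2}$, with inverse $\varphi$. It maps $[0,r]$ onto $[-1,1]$. Since $|\mathrm{sn}\,u|=r^{-1/2}$ when $|\mathrm{Im}\,u|=\mathsf K'/2$, it maps the unit disk onto $\mathcal E_\rho$.

The next lemma shows that, in the variable $x$, one quantity governs both estimation and testing. Put

$$\Lambda_m=\rho^m(m+1)^{(1-k)/2}.$$

**Lemma 2:** Let $m\ge1$.

(i) If a real polynomial $\Pi$ of degree at most $m$ is bounded by $1$ on $[-1,1]$, then $\|\Pi\circ\psi\|\lesssim\Lambda_m$.

(ii) If $\nu$ is a difference of two laws on $[0,r]$ and $\int\psi^l\,d\nu=0$ for $0\le l\le m$, then $\sum_jh_j\big(\int z^jd\nu\big)^2\lesssim\Lambda_m^{-2}$.

*Proof:* Suppose that, for some constants $A,\epsilon>0$, a sequence satisfies

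$$\sum_jd_j^2\lesssim1,\qquad|d_j|\lesssim e^{Aj-\epsilon m},\qquad|d_j|\lesssim e^{Am-\epsilon j}.\tag{5}$$

Then $\sum_j(j+1)^cd_j^2\lesssim m^c$ for each fixed real $c$. Indeed, the indices $j<\epsilon m/(2A)$ and $j>2Am/\epsilon$ contribute an amount exponentially small in $m$, and all other indices have $j+1\asymp m$. It therefore suffices to verify (5) in each case.

(i) Write $\Pi\circ\psi=\sum c_jz^j$ and take $d_j=\rho^{-m}c_j$. On the unit circle $|\Pi\circ\psi|\le\rho^m$, so $\sum d_j^2\le1$. The circle $|z|=1/2$ is mapped into some $\mathcal E_s$ with $s<\rho$, so Cauchy's estimate gives $|d_j|\le2^j(s/\rho)^m$. On the circle $|z|=r^{-1/2}$ it gives $|d_j|\le\rho^mr^{j/2}$. Take $c=1-k$.

(ii) Take $d_j=\rho^m\int z^jd\nu$. For a polynomial $G=\sum c_jz^j$, expand $G\circ\varphi=\sum\hat G_l\mathsf T_l$ in Chebyshev polynomials. Recall that $\mathsf T_l(J(w))=(w^l+w^{-l})/2$. For fixed $s\in(1,\rho^2)$, the Cauchy–Schwarz inequality and Parseval's identity give

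$$\Big|\int G\,d\nu\Big|\le2\sum_{l>m}|\hat G_l|\lesssim s^{-m}\Big(\int_{|w|=s}|G(\varphi(J(w)))|^2\,|dw|\Big)^{1/2}.$$

For $s=\rho$, the map $\varphi\circ J$ is a diffeomorphism of this circle onto the unit circle. The last integral is then $\lesssim\sum c_j^2$, and duality gives $\sum d_j^2\lesssim1$. Taking $s=\rho^{3/2}$ and $G=z^j$ gives the second bound in (5). The third follows from $|d_j|\le2\rho^mr^j$. Take $c=k-1$. ■

In the new variable, $\xi=f(x):=\sqrt{b^2-V\varphi(x)}$. Let $\Pi_m$ be the best uniform approximation of degree at most $m$ to $f$ on $[-1,1]$, and let $e_m$ be its error.

**Lemma 3:**

(i) If $a=0$, then $e_m\sim C/(2m\ln\rho)$.

(ii) If $a>0$, then $0<\alpha<1/2$ and $e_m\asymp m^{-3/2}\rho^{-2\alpha m}$.

(iii) There are laws $P^0,P^1$ on $[a,b]$ with the same first $m$ moments of $x$ and with $\theta(P^1)-\theta(P^0)=2e_m$. If $a=0$, both means tend to $0$ as $m\to\infty$.

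*Proof:* (i) Substitute $x=1-2\zeta^2$. Polynomials of degree $m$ in $x$ become even polynomials of degree $2m$ in $\zeta\in[-1,1]$. Since $\varphi$ is conformal, $f=|\zeta|\Phi(x)$ with $\Phi$ analytic near $[-1,1]$.

For $0\le u\le\mathsf K$, (4) gives $f=b\,\mathrm{cn}\,u$ and $|\zeta|=\cos(\pi u/(2\mathsf K))$. As $\mathrm{cn}'(\mathsf K)=-r'$, we obtain $\Phi(1)=2br'\mathsf K/\pi$. The remainder $f-\Phi(1)|\zeta|$ is $|\zeta|^3$ times an even analytic function, so it is $C^2$. Thus $e_m\sim\Phi(1)\beta_*/(2m)=C/(2m\ln\rho)$.

(ii) The radicand of $f$ vanishes at $z_0=b^2/V\in(r,1)$. This point corresponds to $u=\mathsf K+\mathrm iy$ with $0<y<\mathsf K'/2$. From $\mathrm{sn}(\mathsf K+\mathrm iy,r)=1/\mathrm{dn}(y,r')$ we get $\mathrm{sn}(y,r')=a/(br')$, that is, $y=\alpha\mathsf K'$. Hence $0<\alpha<1/2$ and $\psi(z_0)=J(\rho_0)$, where $\rho_0=\rho^{2\alpha}$.

The function $f(x)/\sqrt{J(\rho_0)-x}$ extends analytically and without zeros to $\mathcal E_{\rho^2}$, because $\varphi$ is injective there. Moreover,

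$$J(\rho_0)-J(w)=\frac{\rho_0}2\Big(1-\frac w{\rho_0}\Big)\Big(1-\frac1{\rho_0w}\Big).$$

So $f(J(w))=(1-w/\rho_0)^{1/2}\,\Xi(w)$, where $\Xi$ is analytic for $1/\rho_0<|w|<\rho^2$ and $\Xi(\rho_0)\ne0$. Multiplying the binomial series by the Laurent series of $\Xi$ shows that the Chebyshev coefficients of $f$ satisfy

$$\hat f_l\sim-\pi^{-1/2}\,\Xi(\rho_0)\,l^{-3/2}\rho_0^{-l}.$$

The claim follows from $|\hat f_{m+1}|/2\le e_m\le\sum_{l>m}|\hat f_l|$.

(iii) By the Hahn–Banach theorem, some signed measure of total variation $2$ annihilates all polynomials of degree at most $m$ and integrates $f$ to $2e_m$. Its positive and negative parts give $P^1$ and $P^0$.

Let $a=0$. The even function $\zeta^2f$ is $C^2$ in $\zeta$, so it has an approximation of degree $m$ in $x$ with error $O(m^{-2})$. Adding $(1-\zeta^2)\Pi_{m-1}$ gives a polynomial of degree at most $m$ that is within $(1-\zeta^2)e_{m-1}+O(m^{-2})$ of $f$. Therefore

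$$2e_m\le e_{m-1}\int(1-\zeta^2)\,d(P^0+P^1)+O(m^{-2}).$$

By (i), $\int\zeta^2d(P^0+P^1)\to0$. Since $f\lesssim|\zeta|$, both means tend to $0$. ■

*1) The Estimator:* Let $g_m$ be the function that Lemma 1 associates with $\Pi_m\circ\psi$, and put $v_m=(1-r)^{-k/2}\|\Pi_m\circ\psi\|$. Applying Lemma 2(i) to the differences $\Pi_j-\Pi_{j-1}$ gives $v_m\lesssim1+\sum_{j=1}^m\Lambda_je_{j-1}$. By Lemma 3, the terms grow like $\rho^{(1-2\alpha)j}$ times a power of $j$, with $\alpha=0$ if $a=0$. Hence, for every $P$,

$$|\mathbb Eg_m(Y)-\theta(P)|\le e_m,\qquad\sqrt{\mathrm{Var}\,g_m(Y)}\le v_m\lesssim\Lambda_me_m.\tag{6}$$

*2) The Hard Pair:* For $0<\eta<1$, let $Q^0$ and $Q^1$ put mass $\eta$ at $\xi=b$ and otherwise follow $P^0$ and $P^1$. By Lemmas 1(ii) and 2(ii),

$$\theta(Q^1)-\theta(Q^0)=2(1-\eta)e_m,\qquad\mathrm{KL}\lesssim\frac1{\eta\Lambda_m^2},\tag{7}$$

where KL is the divergence per batch, in either direction.

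### C. Accuracy Analysis

**Definition 1 (Minimax Error):** Let $\mathcal R_n=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta(P)|$. The estimator uses $n$ batches, and the supremum is over all laws $P$ on $[a,b]$ and all ground truths.

**Theorem 1:** Fix $a$, $b$, $\sigma$ and $D$. For hidden or revealed truths, as $n\to\infty$,

$$\mathcal R_n\sim\frac C{\ln n}\quad\text{if }a=0,\qquad\qquad\mathcal R_n\asymp n^{-\alpha}(\ln n)^{-3/2-\alpha(k-1)}\quad\text{if }a>0.$$

*Proof:* Averaging $g_m$ over the batches and using (6) gives an upper bound. Le Cam's two-point bound is half the difference of the targets times one minus the total variation distance. With (7) and Pinsker's inequality, it gives a lower bound. Thus, for a constant $A$,

$$(1-\eta)e_m\Big(1-\frac{A\sqrt{n/\eta}}{\Lambda_m}\Big)\le\mathcal R_n\le e_m\Big(1+\frac{A\Lambda_m}{\sqrt n}\Big).\tag{8}$$

Let $a=0$, and define

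$$m^\pm(n)=\Big\lfloor\frac{\ln n\pm\sqrt{\ln n}}{2\ln\rho}\Big\rfloor.\tag{9}$$

Then $\Lambda_{m^-}^2/n\to0$, $\Lambda_{m^+}^2/n\to\infty$ and $e_{m^\pm}\sim C/\ln n$. Use $m^-$ on the right of (8) and $m^+$ on the left, and finally let $\eta\to0$.

Let $a>0$. Take $\eta=1/2$ and the least $m$ with $\Lambda_m^2\ge8A^2n$. Both sides of (8) are of order $e_m$. Also $m\asymp\ln n$ and $\rho^{2m}\asymp n(\ln n)^{k-1}$, so Lemma 3(ii) gives the claim. ■

In particular, no statistic of a batch is unbiased for $\xi$ with bounded variance on $[a,b]$. When $a=0$, neither revealing the truth nor raising $D$ to another fixed value changes the leading constant. The next result allows $D$ to grow.

**Theorem 2:** Let $a=0$. For all large $n$ and all $D\ge2$, with constants depending only on $b$ and $\sigma$,

$$\mathcal R_n\asymp(\ln n)^{-3/4}(D+\ln n)^{-1/4}+n^{-1/2}.$$

*Proof:* *Lower bound.* The term $n^{-1/2}$ is necessary even if $\xi$ is observed, as laws on $\{0,b\}$ show. For the other term, let $m=\lceil\ln n\rceil$ and replace $b$ by $b_1$, where

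$$b_1^2=\min\{b^2,\sigma^2/e\}\sqrt{m/(m+k)}.$$

The corresponding value $r_1$ of $r$ satisfies $r_1^2\le e^{-2}m/(m+k)$.

As in Lemma 3(iii), there are two laws on $[0,b_1]$ with the same first $m$ moments of $\xi^2$ whose means differ by order $b_1/m$. Mix each equally with the point mass at $b_1$. For $j>m$ we have $h_j\le(e(m+k)/m)^j$. Lemma 1(ii) therefore bounds the divergence by $\frac12\sum_{j>m}e^{-j}\le1/n$. The two-point bound gives $\mathcal R_n\gtrsim b_1/m$, as required.

*Upper bound.* Put $\ell=\ln n$, and let $A_0$ be a large constant. If $D\le A_0\ell$, use two reports per batch and Theorem 1.

Otherwise, form two groups of $2k_1=\lfloor(D-1)/2\rfloor$ contrasts from each batch, all mutually orthonormal. Let $U_1,U_2$ be their mean squares minus $\sigma^2$. Given $\xi$, these are independent, with mean $\xi^2$ and variance at most $V^2/k_1$. Put $\delta=\sqrt{\ell/k_1}$, which is small, and $\lambda=7V\delta$. The chi-square tail bound gives

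$$\Pr\{|U_1-\xi^2|>\lambda\}\le2n^{-4}.\tag{10}$$

Suppose first that $\xi^2\ge\lambda$. For all real $y$,

$$\Big|\sqrt{\max(y,0)}-\xi-\frac{y-\xi^2}{2\xi}\Big|\le\frac{(y-\xi^2)^2}{\xi^3}.$$

Hence $\sqrt{\max(U_2,0)}$ has bias $O(k_1^{-1}\lambda^{-3/2})=O(\sqrt\delta/\ell)$.

Suppose next that $\xi^2\le3\lambda$. Apply Section IV-A to $U_2$, with shape $k_1$ and with $b^2$ replaced by $3\lambda$. Then $z\in[0,r_2]$ with $r_2\asymp\delta$. Let $\sum c_jz^j$ be the best approximation to $\xi$ of degree $m=\lfloor c\ell\rfloor$, for a small constant $c$. Its error is $O(\sqrt\delta/m)$. The ellipse growth bound and Cauchy's estimate on $|z|=r_2$ give $|c_j|\lesssim7^m\sqrt\delta\,r_2^{-j}$. By (2),

$$\sum_{j,l}s^jt^l\,\mathbb E_z[\mathcal L_j\mathcal L_l]=\big[1-st-z(s+t-2st)\big]^{-k_1}.$$

On $|s|=|t|=\sqrt{m/k_1}$, the right side has modulus at most $n^{O(\sqrt c)}$. Thus $\mathbb E_z\mathcal L_j^2\le n^{O(\sqrt c)}(k_1/m)^j$. Since $h_j\ge(k_1/m)^j$ for $j\le m$, we get $\mathbb E_z(\mathcal L_j/h_j)^2\le n^{O(\sqrt c)}\delta^{2j}$. For small $c$, the estimator $g=\sum c_j\mathcal L_j/h_j$ therefore has $\mathbb E_zg^2\lesssim\delta\sqrt n$. Clipping it to $[-n,n]$ changes its mean by $O(n^{-1/2})$.

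For each batch, output $\sqrt{\max(U_2,0)}$ if $U_1>2\lambda$, and the clipped $g$ otherwise. By (10), an estimator is used outside its range with probability at most $2n^{-4}$. The output thus has bias $O(\sqrt\delta/\ell+n^{-1/2})$ and second moment $O(1+\delta\sqrt n)$. Its average over the batches has error $O(\sqrt\delta/\ell+n^{-1/2})$, and $\sqrt\delta/\ell\asymp\ell^{-3/4}D^{-1/4}$. ■

### D. Problem Formulation

From now on, all system parameters, including $D$, are fixed. The platform recruits a set $\mathcal K^t$ of $K$ workers in round $t$, where $1\le K<I$. To isolate the learning problem, we give all workers the same fixed price, so the budget buys a known number $T$ of rounds. A subscript $i$ marks quantities computed with $\sigma=\sigma_i$.

**Definition 2 (Regret):** The regret of a policy is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in\mathcal K^t}\mu_i-\min_{|\mathcal K|=K}\sum_{i\in\mathcal K}\mu_i\Big).$$

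Its minimax value over policies and instances is $\mathrm{Reg}^*(T)$. A policy is *consistent* if its regret is $o(T^c)$ for every $c>0$ on every instance.

For the lower bounds we assume

$$\max_i\sigma_i-\min_i\sigma_i\le L\tau_{\max},\tag{11}$$

which holds in particular for a common privacy level. Under (11), we can choose deterministic completion times that make $L\tau_i+\sigma_i$ the same for all workers. All our hard instances use these times.

**Remark 1:** Regret here is measured in the score (1), and our lower bounds do not concern the realized error of truth discovery. Accuracy at the current privacy level, $\mathbb E\sqrt{\xi^2+\sigma^2}$, is estimated without bias by a multiple of $\sqrt S$. However, predicting accuracy at any lower level $s<\sigma$ is again hard. Theorem 1 applies to $\mathbb E\sqrt{\xi^2+s^2}$ after replacing $(a^2,b^2,\sigma^2)$ by $(a^2+s^2,b^2+s^2,\sigma^2-s^2)$.

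## V. Recruitment Framework for MCS

### A. Winning Worker Set Determination

Each recruitment of worker $i$ yields the statistic

$$L\tau+\gamma g_{i,m}(Y)+\sigma_i,\tag{12}$$

where $\tau$ is the observed completion time and $Y$ comes from the first task, with the truth hidden.

When $a=0$, the bias of (12) dominates its sampling error. The first policy hedges against this bias. It uses the polytope $\mathcal P=\{p\in[0,1]^I:\sum p_i=K\}$, each point of which is the vector of inclusion probabilities of some random $K$-set.

**Algorithm 1** Explore, Then Hedge

1. During the first $In$ rounds, where $n=\lceil T/\ln^2T\rceil$, recruit every worker at least $n$ times.
2. Let $\hat\mu_i$ average $n$ values of (12) with $m=m_i^-(n)$, and put $w_i=\gamma e_{i,m}$.
3. Find $p\in\mathcal P$ minimizing $\sum_i\big[(\hat\mu_i-w_i)p_i+w_ip_i^2\big]$.
4. In each remaining round, recruit a random $K$-set with inclusion probabilities $p$.

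The second policy is optimistic. It uses the nonincreasing radius

$$\varepsilon_i(l)=\min_{0\le m\le l}\Big\{\gamma e_{i,m}+\frac{2(\gamma v_{i,m}+L\tau_{\max})}{\sqrt l}\Big\}.\tag{13}$$

By the proof of Theorem 1, $\varepsilon_i(l)\le(\gamma C_i+o(1))/\ln l$ if $a=0$, and $\varepsilon_i(l)\le l^{-\alpha_i}(\ln l)^{O(1)}$ for large $l$ if $a>0$.

**Algorithm 2** Optimistic Recruitment

1. Let $M$ be the least odd integer that is at least $16\ln T$.
2. Give index $-\infty$ to each worker recruited fewer than $M$ times.
3. For a worker recruited $\kappa\ge M$ times, split its first $Ml$ observations into $M$ blocks of size $l=\lfloor\kappa/M\rfloor$. Average (12) in each block, with the degree that attains (13). The index is the median of these averages minus $\varepsilon_i(l)$.
4. In each round, recruit the $K$ workers with the smallest indices.

### B. Two-Number Reporting

The platform may instead change the reporting rule. A worker with raw readings $\mathbf X\in\mathbb R^D$ and raw mean $\bar X$ sends only

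$$\tilde X=\bar X+\frac{\sigma_iZ_1}{\sqrt D},\qquad W=\|\mathbf X-\bar X\mathbf 1\|_2+\sigma_iZ_2,\tag{14}$$

where $Z_1,Z_2$ are independent standard normal variables.

## VI. Performance Analysis

### A. Minimax Regret

**Lemma 4:** With probability at least $1-I/T$, every finite index in Algorithm 2 lies in $[\mu_i-2\varepsilon_i(l),\mu_i]$. Consequently, its regret is

$$O\Big(M+M\sum_i\sum_{1\le l\le T/M}\varepsilon_i(l)\Big).$$

*Proof:* By (6) and Chebyshev's inequality, a block average is within $\varepsilon_i(l)$ of $\mu_i$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-M/8}\le T^{-2}$. A union bound over $i$ and $l$ proves the first claim.

At most $IM$ rounds involve an infinite index. On the event above, each other round has regret at most $2\sum_{i\in\mathcal K^t}\varepsilon_i(l_i)$, because the recruited set minimizes the sum of indices. Here $l_i$ is the current block size. Each worker is recruited at most $M$ times at each block size. ■

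**Theorem 3:** Assume (11).

(i) If $a=0$, then

$$\mathrm{Reg}^*(T)\sim\frac{2\gamma T}{\ln T}\max_{p\in\mathcal P}\sum_{i=1}^IC_i\,p_i(1-p_i),$$

and Algorithm 1 attains this asymptotically. For a common privacy level, the maximum equals $CK(1-K/I)$.

(ii) If $a>0$, then $\mathrm{Reg}^*(T)$ equals $T^{1-\min_i\alpha_i}$ up to powers of $\ln T$, and Algorithm 2 attains this.

*Proof:* *Upper bound in (i).* Exploration costs $O(T/\ln^2T)$. By (6) and (9), $w_i\sim\gamma C_i/\ln T$ and $|\hat\mu_i-\mu_i|\le w_i+Z_i$, where $Z_i\ge0$ and $\mathbb EZ_i=o(1/\ln T)$ uniformly over instances.

Let $s$ be the indicator vector of an optimal set. The optimality of $p$ in Step 3 gives

$$\sum_i(\hat\mu_i-w_i+2w_ip_i)(p_i-s_i)\le0.$$

Hence the regret in each later round satisfies

$$\begin{aligned}\sum_i\mu_i(p_i-s_i)&\le\sum_iw_i\big[(1-2p_i)(p_i-s_i)+|p_i-s_i|\big]+\sum_iZ_i\\&=2\sum_iw_ip_i(1-p_i)+\sum_iZ_i.\end{aligned}$$

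The equality is checked separately for $s_i=0$ and $s_i=1$. Taking expectations and summing over rounds proves the upper bound.

*Lower bound in (i).* Fix $p\in\mathcal P$ and $\eta\in(0,1)$, and reveal the truths. Take $P_i^0,P_i^1$ from Lemma 3 with $m=m_i^+(T)$. Their means tend to $0$. We can therefore choose mixing weights $\eta_i\to\eta$ in (7) so that

$$p_i\theta(Q_i^0)+(1-p_i)\theta(Q_i^1)=\eta b\quad\text{for all }i.$$

The score difference between the two laws is $d_i\sim2\gamma(1-\eta)C_i/\ln T$.

Draw a $K$-set $\mathcal S$ with inclusion probabilities $p$. Give worker $i$ the law $Q_i^0$ if $i\in\mathcal S$, and $Q_i^1$ otherwise. All scores have the same prior mean $\bar\mu$, and

$$\mu_i-\bar\mu=d_i\big(p_i-\mathbb I\{i\in\mathcal S\}\big).$$

Thus the expected optimal total score is at most $K\bar\mu-\sum_id_ip_i(1-p_i)$.

Now show the platform all $NT$ batches of every worker. By (7), for every $\mathcal S$ the law of these data is within $o(1)$ in total variation of their law when all workers follow $Q_i^1$. If the data were independent of $\mathcal S$, any recruited set would have expected total score $K\bar\mu$. Since $|\mu_i-\bar\mu|=O(1/\ln T)$, the actual expectation is $K\bar\mu+o(1/\ln T)$.

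The regret per round is therefore at least $\sum_id_ip_i(1-p_i)-o(1/\ln T)$. Let $\eta\to0$ and maximize over $p$. When all $C_i$ are equal, concavity and symmetry give the maximizer $p_i=K/I$.

*(ii)* Lemma 4 gives the upper bound. For the lower bound, choose a worker with the smallest $\alpha_i$. Give it $Q^0$ or $Q^1$ with equal probability, taking the pair from the proof of Theorem 1 with $n=NT$ and revealed truths. The resulting score difference $d$ is $T^{-\alpha_i}$ up to powers of $\ln T$, and the total variation distance is at most $1/2$.

Give all other workers a constant error level midway between the two means. Recruiting the chosen worker costs $d/2$ under $Q^1$, and omitting it costs $d/2$ under $Q^0$. The average regret is therefore at least $Td/8$. ■

### B. Dependence on the Quality Gap

Let $\Delta_i$ be $\mu_i$ minus the $K$-th smallest score, and let $\kappa_i$ count the recruitments of worker $i$. Define

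$$H_i(\Delta)=e^{2\gamma C_i/\Delta}\quad\text{if }a=0,\qquad\qquad H_i(\Delta)=\Delta^{-1/\alpha_i}\quad\text{if }a>0.$$

**Theorem 4:** In the following statements, $o(1)$ refers to $\Delta\to0$.

(i) Algorithm 2 is consistent. For every $T\ge2$ and every instance with $\Delta_i=\Delta>0$, it satisfies $\mathbb E\kappa_i\le H_i(\Delta)^{1+o(1)}\ln T$.

(ii) Assume (11). For every $i$ and all small $\Delta>0$, there is an instance with a unique optimal set and $\Delta_i=\Delta$ on which every consistent policy satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E\kappa_i}{\ln T}\ge H_i(\Delta)^{1-o(1)}.$$

*Proof:* (i) Let $l^*$ be the least $l$ with $2\varepsilon_i(l)<\Delta$. The bounds after (13) give $l^*\le H_i(\Delta)^{1+o(1)}$. On the event of Lemma 4, once worker $i$ has been recruited $Ml^*$ times, its index exceeds $\mu_i-\Delta$. It is then never preferred to a worker whose score is smaller by at least $\Delta$. Thus $\mathbb E\kappa_i\le Ml^*+I$.

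In any suboptimal round, some worker is preferred to a strictly better one. Applying the same argument to the smallest positive score difference gives regret $O(\ln T)$ on each instance.

(ii) Reveal the truths. Take $\eta=\Delta$ if $a=0$, and $\eta=1/2$ otherwise. Let $m$ be the largest degree with $2\gamma(1-\eta)e_{i,m}>\Delta$. Lemma 3 gives $\eta\Lambda_{i,m}^2=H_i(\Delta)^{1+o(1)}$.

Give worker $i$ the law $Q^1$. Give $K$ other workers the constant error level $\theta(Q^1)-\Delta/\gamma$, which exceeds $\theta(Q^0)$, and give any remaining workers the constant level $b$. This instance has the required form. If $Q^1$ is replaced by $Q^0$, worker $i$ becomes strictly best.

For a consistent policy, the event $\{\kappa_i>T/2\}$ in the first instance and its complement in the second both have probability $o(T^{c-1})$ for every $c>0$. By the Bretagnolle–Huber inequality and the chain rule [16], these probabilities sum to at least $\frac12\exp(-N\,\mathrm{KL}\cdot\mathbb E\kappa_i)$. Hence $\liminf\mathbb E\kappa_i/\ln T\ge1/(N\,\mathrm{KL})$, and (7) completes the proof. ■

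Since $1/\alpha_i>2$ when $a>0$, no consistent policy that uses the perturbed batches can guarantee $O(\Delta^{-2}\ln T)$ wrong selections over this model, for any $a$.

### C. Privacy and Regret of Two-Number Reporting

**Theorem 5:** The report (14) has the following properties.

(i) Given $\mathbf X$, the value $\tilde X$ has the same law as the mean of the perturbed batch, which is the input to truth discovery in [1].

(ii) For any neighboring relation on raw vectors, every $(\epsilon,\delta)$-differential privacy guarantee of the perturbed batch also holds for (14).

(iii) From $n$ such reports, $\theta(P_i)$ can be estimated with error $O(n^{-1/2})$. Moreover, one policy attains both regret $O(\sqrt{T\ln T})$ and $\mathbb E\kappa_i=O(\Delta_i^{-2}\ln T)$ whenever $\Delta_i>0$.

*Proof:* Part (i) is immediate.

For (ii), fix two raw vectors $\mathbf X,\mathbf X'$. Distinguishing their perturbed batches is equivalent to distinguishing $\mathbb N(0,1)$ from $\mathbb N(d/\sigma_i,1)$, where $d=\|\mathbf X-\mathbf X'\|_2$. For (14), the same holds with $d$ replaced by $d'$, where

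$$d'^2=D(\bar X-\bar X')^2+\big(\|\mathbf X-\bar X\mathbf 1\|_2-\|\mathbf X'-\bar X'\mathbf 1\|_2\big)^2\le d^2.$$

The inequality follows from orthogonal decomposition and the triangle inequality. A smaller Gaussian shift is obtained from a larger one by scaling and adding independent noise. Such post-processing preserves every $(\epsilon,\delta)$ inequality for the pair, as in Gaussian differential privacy [17].

For (iii), let $c_D=\sqrt2\,\Gamma(D/2)/\Gamma((D-1)/2)$. Then $\mathbb E[W\mid\xi]=c_D\xi$ and $\mathbb EW^2\le(D-1)b^2+\sigma_i^2$. So $W/c_D$ is unbiased with bounded variance. Use it in place of $g_{i,m}$ in Algorithm 2, so that the radius becomes $O(l^{-1/2})$. The proofs of Lemma 4 and Theorem 4(i) give the two bounds. ■

## VII. Numerical Illustration

We evaluate (3) at $b=2$ and $\sigma=1$, values on the scale of the experiments in [1]. For $a=0$, the minimax error is asymptotically about $0.589/\ln n$. Table I covers $a>0$.

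TABLE I
EXPONENTS FOR $b=2$ AND $\sigma=1$.

| $a$ | Error exponent $\alpha$ | Regret exponent $1-\alpha$ | Gap exponent $1/\alpha$ |
|---|---|---|---|
| 0.1 | 0.047 | 0.953 | 21.1 |
| 0.5 | 0.217 | 0.783 | 4.6 |
| 1 | 0.355 | 0.645 | 2.8 |

With the report (14), the exponents $1/2$, $1/2$ and $2$ are attained for every $a$. These figures describe worst-case asymptotics and are not simulation results. The narrow error-level laws simulated in [1] may be much easier to rank.

## VIII. Conclusion

We determined how well the mean of a bounded, fluctuating error level can be learned through Gaussian privacy noise. For fixed $D$, a conformal change of variable gives the exact leading constant when the error level can approach zero, and the exact order when it cannot. For equal prices and under (11), these limits carry over to regret in the quality score. A platform can avoid them by having workers summarize their readings before perturbing them. Exact regret constants with unequal prices and strategic bids remain open.
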